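# Two-Server Private Sparse Histograms at Linear Cost, Without Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell et al. (CCS 2022) showed how two semi-honest, non-colluding servers can compute an $(\varepsilon,\delta)$-differentially private (DP) sparse histogram of $n$ client reports with optimal error and cost linear in $n$. Their protocol pays for this efficiency with leakage: each server learns DP statistics that are not part of the output, including statistics about rare values. Their leakage-free baseline costs a factor $\log n$ more.

We obtain linear cost and the same asymptotic error with no leakage. One server learns only the private histogram, and the other learns nothing. For a domain $D$, the servers perform $O(n)$ operations on words of $O(\log(n|D|))$ bits, counting both communication and computation. Each client sends a constant number of words. Security is statistical given a random oracle, oblivious transfer and secret-shared permutation. The last two can be realized with $O(n)$ Paillier operations in total.

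We assume $\varepsilon\le1$, $\delta\le1/n$, and that $n$ exceeds $\log(1/\delta)/\varepsilon$ by a factor polylogarithmic in $n|D|$. If reports carry values, which may be as large as $n$, the histogram lists both a noisy count and a noisy sum for each released index.

## 1 Introduction

Differential privacy [10] is most accurate when a trusted curator holds all the data. The two-server model replaces the curator by two parties who are trusted not to collude. Each client sends one report and leaves, and the servers evaluate the curator's mechanism by secure computation. With very many clients, the main concern is the servers' cost per report.

**Sparse histograms and leakage.** Suppose client $i$ holds an index $\mathsf{ind}_i$ from a large domain $D$ and a value $\mathsf{val}_i\in[\Delta]$. A curator can estimate the total value at every index with error $O(\Delta\log(1/\delta)/\varepsilon)$, by adding noise and suppressing small entries [17]. Two servers can do this securely by sorting the reports, which takes $\Theta(n\log n)$ comparisons.

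Bell et al. [5, Theorem 1] removed the logarithmic factor by relaxing security. In their protocol, one server learns a noisy version of how many indices occur once, twice, and so on. The other learns unlabeled noisy totals of the suppressed indices. This leakage is DP, but it uses part of the privacy budget and describes data that the output omits. They ask whether their protocol is optimal, and how much communication and computation a given amount of leakage requires [5, Section 7].

**Our contributions.** We show that linear cost requires no leakage at all.

**Theorem 1.** *There is a constant $C$ for which the following holds. Let $n$ clients hold pairs in $D\times[\Delta]$, and suppose*
$$\varepsilon\le1,\qquad \delta\le 1/n,\qquad \Delta\le n,\qquad n\ge C\,\frac{\log(1/\delta)}{\varepsilon}\,\log^{18}(n|D|).$$
*Given a random oracle and ideal oblivious transfer and permutation (Section 2.2), there is a protocol for two semi-honest, non-colluding servers $\mathsf{P1},\mathsf{P2}$ with these properties.*

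1. *$\mathsf{P1}$ obtains an $(\varepsilon,\delta)$-DP sparse histogram of counts and sums, with $\ell_\infty$-errors $O(\log(1/\delta)/\varepsilon)$ and $O(\Delta\log(1/\delta)/\varepsilon)$ respectively. For $\Delta=1$ it contains only counts.*
2. *The view of $\mathsf{P1}$ can be simulated from this histogram, and that of $\mathsf{P2}$ from the public parameters, within statistical distance $n^{-\Omega(\log n)}$.*
3. *The servers' communication and computation are $O(n)$ operations on words of $O(\log(n|D|))$ bits. Each client sends one message of three words to each server.*

In the sparse case $|D|\ge n$, the server communication is $O(n\log|D|)$ bits. Corollary 10 replaces the two ideal primitives by Paillier encryption and gives a constant-round protocol. The three protocols below have the same asymptotic error. The table assumes that an index fits in a ciphertext.

| Protocol | Server cost | Learned beyond the output |
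|---|---|---|
| [5, Theorem 4] | $O(n\log n\log\lvert D\rvert)$ garbled gates | nothing |
| [5, Theorem 1] | $O(n)$ ciphertext operations | DP anonymized histograms |
| This paper | $O(n)$ ciphertext operations and $O(n)$ garbled gates | nothing |

There are two qualifications. First, for $\Delta>1$ our output has a count column, which the output of [5] lacks. Corollary 11 removes that column, still without leakage, at $O(\Delta)$ times the cost. Second, the improvement is asymptotic, and our parameters are far from practical.

The proof rests on two ideas. One is a way to pad hash buckets after counting only a small sample of the reports, so that the padded sizes do not depend on the true sizes. The other is a way to estimate the frequent indices so that the estimates can be simulated exactly from the final output.

**Related work.** Braun et al. [7] extend [5] to malicious adversaries at linear cost, and also allow DP leakage. Poplar [6] finds heavy hitters by opening prefix counts, and processes every report for each surviving prefix. Balle et al. [3] improve its dependence on the domain size. Kerschbaum, Lee and Wu [16] give a secure protocol for pure-DP sparse histograms based on sorting circuits.

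Leakage-free grouping of secret-shared data is normally done by sorting [1, 2, 20]. The linear-cost protocol of Luo et al. [19] needs a data owner who first groups the records in the clear. We know of no earlier leakage-free protocol with linear communication and computation for our problem.

Several of our ingredients have predecessors. Sizing hash buckets from a sorted sample is the plan of the non-private semisort of Gu et al. [13]. Oblivious analytics systems combine sampled histograms with fake traffic, assuming a public bound on the largest multiplicity [18]. Our padding lemma applies inverse binomial sampling [14]. The subroutines of Section 5.1 adapt standard techniques for secret-shared radix sorting and aggregation [1, 2], together with Karp–Rabin fingerprints [15].

## 2 Background & Model

### 2.1 Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for every event $E$, and likewise with $X$ and $X'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if replacing one client's pair gives $(\varepsilon,\delta)$-indistinguishable outputs. These parameters add over independent coordinates and are preserved by post-processing.

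We need bounded noise that a small circuit can sample exactly. We use a smoothed staircase distribution (compare [11]). Let $a$ be a power of two and $r\ge2$. Let $J\in\{0,\dots,r\}$ be the number of leading zeros among $r$ fair bits. Let $G$ be $r-J$ or $r+1+J$, according to one more fair bit. Define $\mathcal N(a,r)$ as the law of $aG+U+U'$, where $U,U'$ are independent and uniform on $\{0,\dots,a-1\}$.

**Lemma 2.** *A sample $X\sim\mathcal N(a,r)$ satisfies $0\le X<a(2r+3)$, and can be drawn from fair bits with $O(r+\log a)$ gates. For every integer $d$ with $|d|\le a$, the variables $X$ and $X+d$ are $(|d|/a,\,2^{1-r})$-indistinguishable.*

The proof is in Appendix A.

We also use the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge2\mu]\le e^{-\mu/3},\qquad \Pr[X\ge y]\le2^{-y}\quad(y\ge6\mu).\tag{1}$$
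Finally, $\mathrm{Geo}(\alpha)$ denotes the position of the first one in a sequence of independent Bernoulli($\alpha$) bits.

### 2.2 Security

Let $w$ be the least power of 16 with $w\ge8\log_2(n|D|)$, and let $Q=2^w$. A *word* is an element of $\mathbb Z_Q$. A word is *shared* if the servers hold additive shares of it. A *record* is a constant number of shared words. We identify $D$ with $\{1,\dots,|D|\}$ and reserve index $0$ for dummies.

We use two ideal primitives, with either server in either role.

**Oblivious transfer (OT).** The sender inputs at most $\sqrt w$ strings of equal length, with $O(w)$ bits in total. The receiver learns the string of its choice, and the sender learns nothing.

**Permutation** [8]**.** The servers input a shared list, and one of them inputs a permutation. They receive fresh random shares of the permuted list.

**Cost.** Each of the following counts as one *step*:

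- one OT, one word permuted, or one word sent;
- one word of random-oracle input or output;
- one local arithmetic operation, memory access, or uniform draw from a word-sized range;
- $O(w)$ local bit operations.

A step thus transmits $O(w)$ bits, including traffic to the primitives. No security parameter is hidden in this count.

### 2.3 Setting & Threat Model

All parties follow the protocol, and at most one server is corrupted. The values $n,D,\Delta,\varepsilon,\delta$ are public. Inputs are fixed independently of the random oracle, which can be salted for each execution.

**Definition 3.** A protocol *implements $\mathcal F$ without leakage, with error $\eta$,* if there are efficient simulators such that the following holds for every input, with $Y$ denoting the output of $\mathcal F$. The pairs $(\mathsf{View}_1,\text{output})$ and $(\mathsf{Sim}_1(Y),Y)$ are within statistical distance $\eta$. So are $(\mathsf{View}_2,\text{output})$ and $(\mathsf{Sim}_2(),Y)$. Both distances are taken jointly with the oracle, which the simulators may query.

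This is the usual semi-honest definition [12]. It is the statistical form of [5, Definition 3] with empty leakage.

## 3 Target Functionality & Baselines

Let $h_x$ be the number of clients with index $x$, and let $v_x$ be the sum of their values. Our target is the noise-and-threshold mechanism of [17], with the noise of Lemma 2 and a threshold larger by a constant factor.

> **Figure 1: The functionality $\mathcal F_{\mathsf{hist}}$.**
>
> Let $a$ and $a'$ be the least powers of two with $a\ge4/\varepsilon$ and $a'\ge4\Delta/\varepsilon$. Let $r=\lceil\log_2(8/\delta)\rceil$ and $t=a(2r+3)$.
>
> 1. For each $x\in D$, independently draw $\xi_x\sim\mathcal N(a,r)$ and $\zeta_x\sim\mathcal N(a',r)$. Put $\hat h_x=h_x+\xi_x$ and $\hat v_x=v_x+\zeta_x$.
> 2. Give $\mathsf{P1}$ the set $Y=\{(x,\hat h_x,\hat v_x):\hat h_x\ge2t\}$.
>
> When $\Delta=1$, omit the third component.

Here $t=\Theta(\log(1/\delta)/\varepsilon)$. Since $\xi_x<t$, only indices with $h_x>t$ can be released.

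**Lemma 4.** *$\mathcal F_{\mathsf{hist}}$ is $(\varepsilon,\delta)$-DP. If absent entries are read as zero, then with probability one every count has error at most $2t$ and every sum has error at most $2\Delta t$.*

*Proof.* Replacing a client changes at most two counts, each by 1, and at most two sums, each by at most $\Delta$. By Lemma 2, each of these four coordinates is $(\varepsilon/4,\delta/4)$-indistinguishable. Thresholding is post-processing.

A released entry has errors $\xi_x<t$ and $\zeta_x<2\Delta t$, because $a'\le2\Delta a$. An absent entry has $h_x<2t$, and hence $v_x<2\Delta t$. ∎

From now on we assume
$$\varepsilon\le1,\qquad\delta\le1/n,\qquad\Delta\le n,\qquad n\ge t\,w^{18}.\tag{2}$$
These are the hypotheses of Theorem 1 for a suitable $C$. They imply $\log_2n\le t\le n$ and $w\ge4096$. In particular, both noise samplers have $O(t)$ gates.

**Baselines.** A sorting network evaluates $\mathcal F_{\mathsf{hist}}$ using $\Omega(n\log n)$ secure comparisons. Secure radix sort makes a pass over all $n$ records for each digit of the index. Even with digits as wide as our OT allows, this is $\Theta(\log n/\log\log n)$ passes when $|D|=n^{\Theta(1)}$. Our protocol makes a constant number of passes.

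## 4 Technical Overview

A generic sorting circuit costs $O(w^3)$ steps per record, so we can afford one on an $\alpha=w^{-3}$ fraction of the records. We can also aggregate within blocks of $\mathrm{poly}(w)$ records at constant cost per record, because short fingerprints suffice there. What remains is to bring equal indices close together.

Each client hashes its index to a bucket *label*. If $\mathsf{P1}$ saw the labels, it could group the records in linear time. But even after shuffling, the labels reveal the bucket sizes. Independent dummies would make those sizes DP, but would not remove their dependence on the data. Padding to fixed sizes would require counting the buckets first, which is the problem we are trying to solve.

**Padding from a sample.** Suppose a bucket has $h$ records, and a secret sample of rate $\alpha$ contains $s$ of them. Fix a quota $M_b>s$. Keep adding dummies, each "sampled" with probability $\alpha$, until $M_b$ records have been sampled in total. The final size is the waiting time for $M_b$ successes, whose law does not involve $h$. Carrying this out requires only $s$, which a circuit on the sample can compute.

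**Quotas from the output.** The quotas must exceed the sampled counts, yet total only $O(\alpha n)$. So $\mathsf{P1}$ must know roughly which indices are frequent. A sample count has law $\mathrm{Bin}(h_x,\alpha)$, which depends on the true count. We therefore draw the final noise $\xi_x$ early and add $\mathrm{Bin}(\xi_x,\alpha)$ to the sample count. The result has law $\mathrm{Bin}(\hat h_x,\alpha)$. We reveal it only when it is at least $2t$. In that case $x$ is certainly in the output, so the simulator knows $\hat h_x$.

The quotas and the padding use independent samples. This is needed because the waiting-time argument requires the quota to be fixed before the coins are tossed.

## 5 Our Protocols

Throughout, put
$$\sigma=w^2,\qquad\alpha=w^{-3},\qquad k=w^{1/4},\qquad Z=w^{13}.$$
Call a nonnegative integer *short* if it is at most $w^{32}$. Proofs omitted from this section are in Appendix B.

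### 5.1 Building Blocks

**Lemma 5.** *The servers can do each of the following in $O(1)$ steps:*

1. *multiply a shared word by a shared bit;*
2. *turn shares modulo a public short number into shares modulo $Q$;*
3. *reduce a shared $y<Q/2$ modulo a public short number;*
4. *compare two shared short numbers, or obtain shares modulo $k$ of a base-$k$ digit of one.*

A *sort-and-scan circuit* on $m$ records consists of a constant number of sorts and of linear scans with $O(w)$ gates per record. Batcher's network sorts with $O(m\log^2m)$ comparators [4]. For $m=O(n)$, such a circuit therefore has $O(mw^3)$ gates.

**Lemma 6.** *The servers can do the following on lists of length $L=O(n)$.*

1. *Evaluate a randomized Boolean circuit of size $g$, counting inputs and outputs, on private inputs and low-order bits of shared words. This takes $O(g)$ steps and gives shared outputs.*
2. *Move the records to shared destinations that form a permutation, or stably move those with a shared flag to the front of the list or of each block. This takes $O(L)$ steps.*
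3. *Given a public bound $m$ on the number of flagged records, apply a circuit of size $g$ with $m$ record slots to them, and return them to their positions. This takes $O(L+g)$ steps.*

Suppose each record has an index and a *weight*, which is a vector of $O(1)$ words. To *merge* a set of records is to preserve the total weight of every index while leaving at most one record of nonzero weight per index.

**Lemma 7.** *Let a list of $L=O(n)$ records be divided into blocks of a common length in $[Z,2Z]$. The servers can merge every block in $O(L+w^{18})$ steps, with failure probability $O(n2^{-\sigma})$.*

### 5.2 Exact Padding

**Lemma 8.** *Fix integers $h\ge0$ and $m\ge1$. Let $s$ be the sum of $h$ independent Bernoulli($\alpha$) bits, and let $g_1,g_2,\dots$ be independent $\mathrm{Geo}(\alpha)$ variables, independent of those bits. There is a function $L^*$ of these variables that is distributed as a sum of $m$ independent $\mathrm{Geo}(\alpha)$ variables and satisfies*
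$$L^*=h+g_1+\dots+g_{m-s}\qquad\text{whenever }s<m.$$

*Proof.* Follow the $h$ bits by the infinite binary sequence whose ones are at positions $g_1,\ g_1+g_2,\dots$. The concatenation is a sequence of independent Bernoulli($\alpha$) bits. Let $L^*$ be the position of its $m$th one. This has the stated law. If $s<m$, that one is the $(m-s)$th one of the appended part. ∎

### 5.3 Private Sparse Histograms

Set
$$B=\Big\lceil\frac{\alpha n}{t\sigma}\Big\rceil,\qquad M=\lceil112\alpha n\rceil,\qquad K=48w^{10},\qquad t_0=8w^5.$$
Let $N$ be the least multiple of $Z$ greater than $n+2M/\alpha$. By (2), $N=O(n)$ and $B\le2\alpha n/(t\sigma)$. Let $H:D\to[B]$ be a random oracle.

A record has an index, a label, and a weight with six components. The components $\mathsf{cnt}$ and $\mathsf{val}$ hold the data. The components $\mathsf{pre}$ and $\mathsf{noise}$ carry noise that was drawn early. The components $\mathsf{cut}$ and $\mathsf{mark}$ identify totals that must be combined across blocks. A component is zero unless set otherwise.

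Write $s_x$ for the number of records with index $x$ in the first sample. If $t\le t_0$, call $x$ *relevant* when $h_x>0$. If $t>t_0$, call it relevant when $s_x\ge\alpha t/2$.

> **Figure 2: The protocol $\Pi_{\mathsf{hist}}$.**
>
> **(1) Reports.** Client $i$ shares $\mathsf{ind}_i$, $H(\mathsf{ind}_i)$ and $\mathsf{val}_i$ between the servers. These become the index, label and $\mathsf{val}$ of a record with $\mathsf{cnt}=1$.
>
> **(2) First sample.** $\mathsf{P2}$ privately flags each record independently with probability $\alpha$. Using Lemma 6(3) with bound $\lfloor2\alpha n\rfloor$, a circuit does the following.
> - It computes the counts $s_x$. If $t>t_0$, it saves a shared, padded list of the relevant indices and their labels.
> - For each $x$ with $s_x\ge t$, it draws $\xi_x$ and sets $(\mathsf{pre},\mathsf{noise})=(1,\xi_x)$ on one record of $x$. It also draws $\beta_x\sim\mathrm{Bin}(\xi_x,\alpha)$ and puts $\hat s_x=s_x+\beta_x$.
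> - It opens $W=\{(x,\hat s_x):\hat s_x\ge2t\}$ to $\mathsf{P1}$, sorted and padded to a fixed length.
>
> **(3) Quotas.** For each $b\in[B]$, $\mathsf{P1}$ computes
> $$M_b=48t\sigma+4\sum_{(x,\hat s_x)\in W:\ H(x)=b}\hat s_x.$$
>
> **(4) Second sample.** $\mathsf{P2}$ flags a new, independent sample of rate $\alpha$. A circuit takes this sample, with the same size bound, and the quotas. It computes the number $s'(b)$ of sampled records with label $b$. It outputs shared labels $u_1,\dots,u_M$, among which each $b\in[B]$ occurs $\max\{0,M_b-s'(b)\}$ times. The remaining labels are $0$.
>
> **(5) Dummies.** $\mathsf{P2}$ draws independent $g_1,\dots,g_M\sim\mathrm{Geo}(\alpha)$. The servers create $N-n$ dummies of index $0$ and weight zero. Their labels are $g_1$ copies of $u_1$, then $g_2$ copies of $u_2$, and so on, followed by zeros.
>
> To do this, put $u_0=u_{M+1}=0$ and pad the list $(u_j-u_{j-1})_{j=1}^{M+1}$ with zeros to length $N-n$. $\mathsf{P2}$ permutes the $j$th difference to position $1+g_1+\dots+g_{j-1}$, and both servers take prefix sums.
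>
> **(6) Routing.** $\mathsf{P2}$ uniformly permutes all $N$ records, and the labels are opened to $\mathsf{P1}$. Then $\mathsf{P1}$ permutes the records into label order, and the list is divided into blocks of length $Z$. A nonzero label is *cut* if it occurs in more than one block. $\mathsf{P1}$ privately sets $\mathsf{cut}=1$ on all records with a cut label.
>
> **(7) Markers, only if $t>t_0$.** Each block contains at most two cut labels, and $\mathsf{P1}$ inputs them to a circuit. The circuit appends $2K$ records with $\mathsf{mark}=1$ to each block. Their indices are the relevant indices of the block's cut labels, up to $K$ per label. Unused slots get index $0$.
>
> **(8) Merging.** Merge every block by Lemma 7. A record with $\mathsf{cut}=0$ and $\mathsf{cnt}\ge t$ becomes a *candidate*.
>
> Flag each record that has $\mathsf{cut}>0$ and, if $t>t_0$, also $\mathsf{mark}>0$. Merge all flagged records by a circuit, using Lemma 6(3) with bound $(2K+1)N/Z$. Those that now have $\mathsf{cnt}\ge t$ also become candidates. Candidate bits and flags stay shared.
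>
> **(9) Release.** Move the candidates to the front and keep $\lfloor n/t\rfloor$ records. For each of them, a circuit computes $\hat h=\mathsf{cnt}+\xi$ and $\hat v=\mathsf{val}+\zeta$. Here $\zeta$ is fresh, and $\xi$ is $\mathsf{noise}$ if $\mathsf{pre}=1$ and fresh otherwise.
>
> A candidate with $\hat h\ge2t$ becomes the triple $(\text{index},\hat h,\hat v)$, and any other record becomes $(0,0,0)$. $\mathsf{P2}$ uniformly permutes the triples. They are opened to $\mathsf{P1}$, who outputs the set of nonzero ones. When $\Delta=1$, $\hat v$ is omitted.

If a list exceeds its size bound, the excess is ignored. If $\sum_jg_j>2M/\alpha$, then $\mathsf{P2}$ uses an arbitrary permutation in Step 5. The pattern of messages is therefore always the same.

**Theorem 9.** *Under (2), $\Pi_{\mathsf{hist}}$ implements $\mathcal F_{\mathsf{hist}}$ without leakage, with error $O(n2^{-w^2})$, and the servers take $O(n)$ steps.*

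Since $w\ge8\log_2n$, Theorem 1 follows from Lemma 4 and Theorem 9.

### 5.4 Instantiation and a Variant

**Corollary 10.** *Assume (2), with $n$ polynomially related to a security parameter $\lambda$. Assume that Paillier encryption [21], with a modulus of at least $c(w+\lambda)$ bits for a suitable constant $c$, is semantically secure. Then, in the random-oracle model, two semi-honest servers can securely compute $\mathcal F_{\mathsf{hist}}$ in a constant number of rounds. They use $O(n)$ Paillier operations and ciphertexts, $O(n)$ garbled gates, and $O(n)$ further steps. The implied constants are absolute.*

**Corollary 11.** *Under the hypotheses of Theorem 1, the servers can release an $(\varepsilon,\delta)$-DP histogram of sums alone, with error $O(\Delta\log(1/\delta)/\varepsilon)$ and without leakage, in $O(\Delta n)$ steps. Each client sends $O(\Delta)$ words.*

## 6 Conclusions and Open Questions

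In the semi-honest two-server model, and in the parameter range (2), private sparse histograms can be computed at linear cost with standard simulation security. Allowing DP leakage can thus save at most a constant factor in steps for any protocol that reads all the reports.

Three questions remain.

- Can sums alone be released in $O(n)$ steps when $\Delta$ is large? Our simulator uses the noisy counts to reproduce the quotas, and sums determine counts only up to a factor $\Delta$.
- Can the protocol be made secure against malicious servers at linear cost, as in [7]?
- Does sample-based padding help at realistic input sizes? We have not implemented it, and our exponents are not optimized.

## A The Noise Distribution

*Proof of Lemma 2.* The support bound follows from $0\le G\le2r+1$. Prefix ANDs and a population count compute $J$ with $O(r)$ gates. The additions take $O(\log r+\log a)$ more.

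Consecutive values of $G$ have probabilities within a factor of 2. So the mass function $q$ of $aG+U$ is constant on steps of width $a$, and adjacent steps have heights within a factor of 2. The mass function of $X$ is
$$p(z)=\frac1a\sum_{u=0}^{a-1}q(z-u).$$

Let $a-1\le z\le a(2r+2)-2$. The points $z-a+1,\dots,z+1$ lie on two adjacent steps, whose heights $c,c'$ satisfy $c\le c'\le2c$. Hence $p(z),p(z+1)\ge c$, and
$$|p(z+1)-p(z)|=(c'-c)/a\le c/a.$$
It follows that $\ln p$ is $(1/a)$-Lipschitz on $I=[a-1,\ a(2r+2)-1]$.

If $2\le G\le2r-1$, then $X$ and $X\pm d$ lie in $I$. The complementary event is $J\ge r-1$, which has probability $2^{1-r}$. Thus for every $E$ and either sign,
$$\Pr[X\in E]\le2^{1-r}+e^{|d|/a}\Pr[X\pm d\in E].$$
The plus sign gives one required inequality. The minus sign, applied to $E-d$, gives the other. ∎

## B Missing Proofs from Section 5

We repeatedly use the following *table gadget*. Suppose one server holds $y$, and the other holds $z$ from a set of size at most $2k$. Let $f$ take values in a finite abelian group. The first server picks a uniform group element $\rho$ and offers the table $(f(y,z')-\rho)_{z'}$ by OT. The second selects entry $z$. They now hold shares of $f(y,z)$. In every use below, the table has $O(w)$ bits and is computed in $O(1)$ steps.

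### B.1 Proof of Lemma 5

A shared bit is the XOR of the low bits of its shares. Conversely, one gadget turns an XOR-shared bit into shares modulo any public number up to $Q$.

For (1), write $ey=ey_1+ey_2$, where $y_1,y_2$ are the shares of the word $y$. Each term takes one gadget with two entries.

Next suppose that each server privately holds a short number. They can compare the two numbers by scanning their $O(1)$ base-$k$ digits from the least significant, keeping the result so far as an XOR-shared bit. Each digit takes one gadget, indexed by the receiver's digit and its share of that bit. In particular, for private $y_1,y_2<p$ with $p$ short, they can compute a shared carry $[y_1+y_2\ge p]$.

Part (2) now follows from $y=y_1+y_2-p\,[y_1+y_2\ge p]$.

For (3), regard the shares of $y$ as integers in $[0,Q)$. Since $y<Q/2$,
$$y=y_1+y_2-Q\cdot\big(\mathrm{msb}(y_1)\vee\mathrm{msb}(y_2)\big).$$
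One gadget therefore gives shares of $y$ modulo the public number, and (2) applies.

For (4), let $u$ be a short power of two. Then $uk$ divides $Q$, so for any shared $y$,
$$\lfloor y/u\rfloor\equiv\lfloor y_1/u\rfloor+\lfloor y_2/u\rfloor+\big[(y_1\bmod u)+(y_2\bmod u)\ge u\big]\pmod k.$$
This gives the digits. The same computation works for $u=2w^{32}$. For short $y,y'$ it gives $[y\ge y']=\lfloor(y-y'+u)/u\rfloor$. Equality takes two comparisons. ∎

### B.2 Proof of Lemma 6

(1) Evaluate the circuit on XOR-shared bits as in [9], with one gadget per AND gate. A random bit is the XOR of one bit from each server. The low $j$ bits of a shared word come from an adder with $O(j)$ gates. Output bits are converted to shares modulo $Q$ and assembled locally.

(2) Each server in turn applies a fresh uniform permutation to the records, destinations included. They then open the destinations and place the records accordingly.

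To move flagged records to the front, compute destinations as follows. A flagged record goes to its rank among the flagged records. An unflagged record goes to the number of flagged records plus its rank among the unflagged ones. These quantities are local prefix sums, and Lemma 5(1) selects between them.

(3) Attach to each record its current position, and move the flagged records to the front. Run the circuit on the first $m$ records, leaving unflagged ones unchanged and keeping each position attached to its record. Then use the stored positions as destinations. ∎

### B.3 Proof of Lemma 7

**Fingerprints.** For each block, $\mathsf{P1}$ announces an independent uniform prime $p\le w^{32}$. There are at least $w^{31}$ such primes. So $w^3$ trials of rejection sampling find one except with probability $e^{-\sigma}$, at a cost of $O(Z)$ steps. The servers compute $f_i=x_i\bmod p$ for each index $x_i$ in the block.

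Call a block *dirty* if two distinct indices in it have the same fingerprint. A nonzero difference of indices has fewer than $w$ prime factors, and a block has at most $2Z^2$ pairs. So the blocks are dirty independently, each with probability at most $2Z^2w/w^{31}\le w^{-3}$.

**Sorting.** Sort each block by fingerprint with $O(1)$ stable passes, one per base-$k$ digit, starting from the least significant. In a pass, let $d_i$ be the digit of record $i$, shared modulo $k$. One gadget gives shares of the indicator vector of $d_i$ in $\mathbb Z_{4Z}^k$. Its table has $O(k^2\log w)=O(w)$ bits.

Local additions within the block then give shares of
$$R_i[u]=\#\{j:d_j<u\}+\#\{j\le i:d_j=u\},\qquad 0\le u<k.$$
This takes $O(k\log w)$ bit operations per record. Two gadgets, one for each server's share of $R_i$, give shares of $R_i[d_i]$. That is the destination of record $i$ within its block. Lemmas 5(2) and 6(2) complete the pass in $O(L)$ steps.

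**Detecting dirty blocks.** In each sorted block compute $e_i=[f_i=f_{i+1}]$, with $e_i=0$ for the last record. Also compute $z_i=e_i(x_i-x_{i+1})$ for each adjacent pair. The block is dirty exactly when the vector $z$ is nonzero.

$\mathsf{P1}$ hashes its share of $z$ to $\sigma$ bits, and $\mathsf{P2}$ hashes the negation of its share. They use a part of the random oracle reserved for this block. A circuit with $O(\sigma)$ gates compares the digests. This *digest test* gives a shared dirty bit, which is wrong with probability at most $2^{-\sigma}$. In dirty blocks, set every $e_i$ to zero.

**Summing runs.** The records with $e_i=0$ are now the ends of runs of equal indices. Replace the weights in each block by their prefix sums, and stably move the run ends to the front of the block. Take differences of consecutive weights, with a zero before the first, and multiply each record's new weight by its bit $1-e_i$. Each run end now holds the total of its run, and all other records have weight zero. This merges every block that is not dirty, and preserves the records of the dirty ones.

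**Finishing.** By (1), except with probability $2^{-\sigma}$, the dirty blocks contain at most $m=6L/w^3+2\sigma Z$ records. Merge these by the pair (block, index), using a sort-and-scan circuit and Lemma 6(3). This costs $O(L+mw^3)=O(L+w^{18})$ steps. A union bound over the blocks gives the failure probability. ∎

### B.4 Proof of Theorem 9

**Cost.** The circuits in Steps 2, 4, 7 and 8 act on $O(\alpha n)$ records, since $B$, $M$ and $KN/Z$ are all $O(\alpha n)$. Apart from noise generation, they are sort-and-scan circuits:

- Counting and merging take a sort by index or label, followed by scans.
- Step 4 takes prefix sums of the numbers $\max\{0,M_b-s'(b)\}$, sorts them together with $1,\dots,M$, and propagates the labels by a scan.
- Step 7 ranks the relevant indices within each label, and sorts them together with requests of the form (label, rank).

A last sort puts the results in order. Each of these circuits thus has $O(\alpha nw^3)=O(n)$ gates.

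In Step 2, at most $2\alpha n/t$ indices need noise, and a sort brings them to the front. Each takes $O(tw)$ gates, which draw $\xi_x$ and count the ones among the first $\xi_x$ of $t$ Bernoulli($\alpha$) bits. These bits can be drawn exactly because $1/\alpha$ is a power of two.

Steps 5 and 6 cost $O(N)$. Here $\mathsf{P2}$ obtains the $g_j$ from at most $2M/\alpha$ coin tosses, and $\mathsf{P1}$ uses counting sort.

In Step 8, Lemma 7 applies because $2K\le Z$, and it costs $O(n)$ by (2). After the blocks are merged, $\mathsf{cnt}$, $\mathsf{cut}$ and $\mathsf{mark}$ are at most $2Z$. So the tests made outside the circuit take $O(1)$ steps per record by Lemma 5. If $t>2Z$, the first candidate test is simply false.

In Step 9, the circuit for one record reads and writes $O(\log n)$ bits and has $O(t)$ gates. The index is kept or erased by Lemma 5(1). There are $\lfloor n/t\rfloor$ such records. The total cost is $O(n)$ steps.

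**A good event.** Fix the input. For the analysis, draw $\xi_x$, $\zeta_x$ and $\beta_x\sim\mathrm{Bin}(\xi_x,\alpha)$ in advance for every $x\in D$. The first time a circuit draws one of these values for an index, in Step 2 or for a candidate in Step 9, let it read the value from this table. This does not change the distribution of the execution.

Let $Y$ be the output of $\mathcal F_{\mathsf{hist}}$ with this noise. Using the full, untruncated first sample, define
$$\hat s_x=s_x+\beta_x\quad(x\in D),\qquad W^*=\{(x,\hat s_x):\hat s_x\ge2t\}.$$
Let $M_b^*$ be the quotas computed from $W^*$. Let $s(b)$ and $s'(b)$ count label $b$ in the two full samples. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Both samples have size at most $2\alpha n$.
- **(E2)** For each $b$, the sum of $s_x$ over all $x$ with $H(x)=b$ and $\hat s_x<2t$ is at most $12t\sigma$.
- **(E3)** For each $b$, $s'(b)<\max\{4s(b),48\sigma\}$.
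- **(E4)** $g_1+\dots+g_M\le2M/\alpha$.
- **(E5)** Each label has at most $K$ relevant indices, and every $x$ with $h_x\ge t$ is relevant.
- **(E6)** The call to Lemma 7 succeeds.

We claim that $\Pr[\neg\mathcal E]=O(n2^{-\sigma})$, and check the conditions in turn using (1).

(E1) follows from $\alpha n\ge3\sigma$.

For (E2), condition on the noise table and on a first sample satisfying (E1). These are independent of $H$. The sum divided by $2t$ is then a sum of independent $[0,1]$-valued variables, with mean at most $\alpha n/(tB)\le\sigma$. It exceeds $6\sigma$ with probability at most $2^{-6\sigma}$.

For (E3), condition on $H$. Then $s(b)$ and $s'(b)$ are binomial with a common mean $\mu$. If $\mu\ge8\sigma$, then $s'(b)<2\mu<4s(b)$ except with probability $2e^{-\sigma}$. Otherwise $s'(b)<48\sigma$ except with probability $2^{-48\sigma}$.

(E4) fails only if $2M/\alpha$ coin tosses give fewer than $M$ ones. This has probability at most $e^{-M/4}$.

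For (E5), note that the set of relevant indices is independent of $H$. If $t\le t_0$, its expected number of members with a given label is at most $n/B\le tw^5\le8w^{10}$. If $t>t_0$, then under (E1) it has at most $4n/t$ members, so the expectation is at most $4w^5$. In both cases the bound $K$ fails for a given label with probability at most $2^{-K}$. The second assertion is trivial for $t\le t_0$. For $t>t_0$, an index with $h_x\ge t$ fails to be relevant with probability at most $e^{-\alpha t/8}\le e^{-\sigma}$.

(E6) is Lemma 7. A union bound over at most $n$ labels and $n$ occurring indices proves the claim.

**Correctness on $\mathcal E$.** If $\hat s_x\ge2t$, then $s_x>t>\beta_x$. Hence $W=W^*$ and $M_b=M_b^*$, and also $\hat s_x\le2s_x$ for every index in $W$. Therefore
$$\sum_bM_b\le48t\sigma B+8\sum_xs_x\le96\alpha n+16\alpha n\le M.$$
By (E2), $M_b\ge4s(b)$. Since also $M_b\ge48\sigma$, (E3) gives
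$$s'(b)<M_b\qquad\text{for all }b.\tag{3}$$
Together with (E4), this shows that nothing is truncated in Steps 4 and 5.

A record flagged in Step 8 has nonzero weight, so it is the only such record of its index in its block. That index is either $0$ or a relevant index belonging to one of the block's cut labels. By (E5), each block has at most $2K+1$ flagged records. So the size bound in Step 8 holds.

Now let $h_x\ge t$. If $H(x)$ is not cut, all records of $x$ lie in one block. They merge into one record with $\mathsf{cut}=0$, which becomes a candidate.

If $H(x)$ is cut, then in each block containing a report of $x$, the merged record of $x$ has $\mathsf{cut}>0$. When $t>t_0$ it also has $\mathsf{mark}>0$, by (E5). All these records are flagged and merge into one candidate.

In both cases the candidate has $\mathsf{cnt}=h_x$ and $\mathsf{val}=v_x$. It carries $(\mathsf{pre},\mathsf{noise})=(1,\xi_x)$ if $s_x\ge t$, and $(0,0)$ otherwise. No other record becomes a candidate, so there are at most $n/t$ candidates. Step 9 therefore outputs exactly $Y$.

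**What the subroutines reveal.** Replace the result of each digest test by the true dirty bit. This changes the execution with probability $O(n2^{-\sigma})$. After this change, the contents of the records do not depend on how they are split into shares.

Apart from the openings in Steps 2, 6 and 9, a server receives only:

- fresh uniform shares, from clients or from the permutation primitive;
- gadget outputs, each masked by a fresh uniform element chosen by the other server;
- the destinations opened in Lemma 6(2), which are uniform because of the other server's fresh permutation;
- the public primes.

These messages, together with the server's own masks and subroutine permutations, have a fixed joint law. They are independent of the inputs, $H$, the noise table, the two samples, the $g_j$, and $\mathsf{P2}$'s permutations in Steps 6 and 9. A simulator can draw them directly. It simulates an opening by sending the difference between the opened value and the server's own share.

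**Simulating $\mathsf{P2}$.** The three remaining openings all go to $\mathsf{P1}$. The simulator draws $\mathsf{P2}$'s samples, run lengths and permutations as the protocol does. The resulting view is independent of the input and of $Y$. On $\mathcal E$ the real output equals $Y$. This gives the required joint distribution up to error $O(n2^{-\sigma})$.

**Simulating $\mathsf{P1}$.** Given $Y$, the simulator produces the three openings as follows.

1. For each $(x,\hat h_x,\hat v_x)\in Y$, independently draw $\hat s_x\sim\mathrm{Bin}(\hat h_x,\alpha)$. Let $W$ consist of the pairs with $\hat s_x\ge2t$, and compute the quotas $M_b$ from $W$ and $H$.
2. For each $b$, let $L_b$ be a sum of $M_b$ fresh $\mathrm{Geo}(\alpha)$ variables. Output a uniform arrangement of $L_b$ copies of each $b$ and $N-\sum_bL_b$ zeros. Fail if $\sum_bL_b>N$.
3. Output a uniform arrangement of $Y$ padded with zero triples to length $\lfloor n/t\rfloor$.

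We exhibit variables in the real experiment that have exactly the simulated law, and that equal the real ones on $\mathcal E$. We never condition on $\mathcal E$.

First condition on $H$ and on all $\xi_x,\zeta_x$. The variables $s_x+\beta_x$ are then independent, with laws $\mathrm{Bin}(\hat h_x,\alpha)$. An index absent from $Y$ has $s_x+\beta_x\le\hat h_x<2t$, so it is absent from $W^*$. Thus $(H,Y,W^*)$ has exactly the simulated law.

Next condition also on the first sample and on all $\beta_x$. This fixes the quotas $M_b^*$ and leaves the coins of the second sample independent. Generate the run lengths from independent infinite $\mathrm{Geo}(\alpha)$ sequences, one for each label $0,\dots,B$, by letting $g_j$ be the next unused term of the sequence for $u_j$. The $u_j$ are computed without reference to these sequences, so the $g_j$ have the correct joint law with everything else.

For each $b\in[B]$, apply Lemma 8 with $m=M_b^*$ to the second-sample coins of the reports labeled $b$ and to the sequence for $b$. Different labels use disjoint sets of independent variables. The resulting $L_b^*$ are therefore independent, and each is distributed as a sum of $M_b^*$ independent $\mathrm{Geo}(\alpha)$ variables. So $(H,Y,W^*,(L_b^*)_b)$ has exactly the simulated law.

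On $\mathcal E$ we have $W=W^*$. By (3) and Lemma 8, the number of records labeled $b$ in Step 6 is $L_b^*$. The nonzero triples in Step 9 are those of $Y$. Each of the two opened lists is a uniform arrangement of its multiset, given everything that precedes it, because $\mathsf{P2}$ permutes it afresh. The real and simulated experiments can thus be coupled to agree, output included, except with probability $O(n2^{-\sigma})$. ∎

### B.5 Proof of Corollary 10

We realize the two primitives by standard uses of additive homomorphism. Each server has a Paillier key, and every returned ciphertext is rerandomized. The modulus is large enough that no plaintext below wraps around.

*Permutation.* The server without the permutation encrypts its shares. The other server permutes the ciphertexts, adds an independent uniform $\rho_i\in[0,2^{w+\lambda})$ to each, and returns them. It subtracts $\rho_i$ from its own permuted shares. The first server decrypts and reduces modulo $Q$. Each decrypted value is within $2^{-\lambda}$ of a distribution that does not depend on the data.

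*OT.* For strings of length $\ell$, let $p_j$ be the least power of the $j$th prime that exceeds $2^\ell$. Their product $P$ has $O(w)$ bits. The sender encodes its table as the integer $T<P$ whose residue modulo $p_j$ is the $j$th string. To select entry $i$, the receiver encrypts the integer $e_i<P$ that is $1$ modulo $p_i$ and $0$ modulo every other $p_j$.

The sender returns an encryption of $e_iT+P\rho$, with $\rho$ uniform in $[0,2^\lambda P)$. Its residue modulo $P$ determines the $i$th string and is determined by it. Its quotient by $P$ is within $2^{-\lambda}$ of uniform. The same method transfers one of two $\lambda$-bit strings.

Both protocols take two messages and $O(1)$ Paillier operations per step. Semantic security protects the key holder.

Finally, evaluate the circuits of Lemma 6(1) by garbling [22], with masked outputs. They have $O(n)$ gates in total. Every other subroutine makes a constant number of sequential rounds of primitive calls, so the whole protocol takes a constant number of rounds. Replacing ideal functionalities by secure protocols preserves semi-honest security [12, Section 7.3.1]. The error in Theorem 9 is negligible because $n\ge\lambda^{\Omega(1)}$. ∎

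### B.6 Proof of Corollary 11

Enlarge $D$ by the $n\Delta$ new indices $(i,j)$. Client $i$ submits $\mathsf{val}_i$ reports with index $\mathsf{ind}_i$, and one report with each index $(i,j)$ for $\mathsf{val}_i<j\le\Delta$. Run the count-only protocol on these $n'=\Delta n$ reports, with noise $\mathcal N(a',r)$ and with $t'=a'(2r+3)\le2\Delta t$ in place of $t$.

The proof of Theorem 9 uses only that the noise lies in $[0,t')$ and has a sampler of size $O(t')$, that $t'=\Omega(\log n')$, and that $n'\ge t'w^{18}$. The word length grows by at most a constant factor, so these conditions hold when $C$ is large enough.

The new indices have count at most 1 and are never released. Each $x\in D$ has count $v_x$. The output is therefore a thresholded copy of $(v_x+\zeta_x)_{x\in D}$. As in Lemma 4, it is $(\varepsilon,\delta)$-DP and has error at most $2t'$. ∎
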